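\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\boldsymbol}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Threshold Saturation with Finite Overlap\\
for Spatially Coupled Orthogonal AMP}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Spatial coupling of orthogonally invariant sensing matrices has a price: the
error after convergence grows with the overlap $K$, the number of row sections
that measure each signal element. Existing proofs of threshold saturation let
$K$ tend to infinity. This paper shows that a finite overlap gives exact
saturation once the signal elements are interleaved, and gives a necessary and
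sufficient condition for saturation at a given $K$. An explicit interleaver
with $K=O(\log\mathrm{SNR}\,\log\log\mathrm{SNR})$ works for every prior,
while some priors need $K=\Omega(\log\log\mathrm{SNR})$ for every interleaver.
The smallest overlap $K=2$ already attains the information-theoretic
compression limit for Bernoulli-Gaussian signals, with lower noise sensitivity
than wide coupling.
\end{abstract}

\section{Introduction}
Consider an i.i.d.\ signal observed through $R$ row sections
\begin{equation} \label{system}
\bs{y}[\ell]=\bs{A}[\ell]\vec{\bs{x}}[\ell]+\bs{w}[\ell],
\qquad \ell=0,\ldots,R-1.
\end{equation}
In (\ref{system}), $\bs{A}[\ell]\in\mathbb{R}^{M\times KN}$ is a known matrix,
$\bs{w}[\ell]\sim\mathcal{N}(\bs{0},\sigma^{2}\bs{I}_{M})$ is noise, and
$\vec{\bs{x}}[\ell]$ lists weighted signal elements. Every element appears in
$K$ row sections. We call $K$ the \emph{overlap} and $\sigma^{-2}$ the
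signal-to-noise ratio (SNR). Takeuchi~\cite{Takeuchi23} formulated orthogonal
approximate message-passing (OAMP)~\cite{Ma17,Rangan19} for the chain of
coupling width $W$, in which $\vec{\bs{x}}[\ell]$ consists of $K=W+1$
consecutive signal sections.

Coupling lets message-passing reach the global minimum of a potential instead
of a local one. This effect is called threshold
saturation~\cite{Kudekar11}. The optimality proofs for i.i.d.\
matrices~\cite{Donoho13,Takeuchi15,Yedla14} and for orthogonally invariant
matrices~\cite{Takeuchi24,Liu25} take $W\to\infty$. Narrow couplings with
tuned coefficients have been studied numerically~\cite{Krzakala12,Wen14}.

For orthogonally invariant matrices this limit is costly. It was observed
in~\cite{Takeuchi23} that coupling raises the mean-square error (MSE) beyond
the waterfall region, because the spectrum of
$\bs{A}^{\mathrm{T}}[\ell]\bs{A}[\ell]$ depends on $K$. A small width was
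therefore recommended. Indeed, the advantage of orthogonal rows over i.i.d.\
Gaussian rows disappears as $K\to\infty$.

The purpose of this paper is to find out whether the two requirements really
conflict: \emph{how large must the overlap be for exact threshold saturation?}
We keep the matrices and the algorithm of~\cite{Takeuchi23}. We only choose
which elements enter each $\vec{\bs{x}}[\ell]$, and with which weights. The
answer has four parts.
\begin{itemize}
\item A finite overlap always suffices. An explicit pattern with
$K=O(\log\sigma^{-2}\log\log\sigma^{-2})$ saturates for all priors
(Corollary~\ref{cor_universal}).
\item Saturation at a given $K$ is equivalent to a linear feasibility problem
for monotone paths in a $K$-dimensional cube, provided that the potential has
a unique minimizer (Theorem~\ref{theorem_criterion}).
\item The overlap $K=2$, that of the chain with $W=1$, attains the compression
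limit of Bernoulli-Gaussian signals (Theorem~\ref{theorem_two}). The same limit
was attained in~\cite{Donoho13,Takeuchi24} with $K\to\infty$.
\item No fixed overlap works for all priors and noise levels
(Theorem~\ref{theorem_lower}).
\end{itemize}

Codes on sparse graphs are known to saturate at fixed
degrees~\cite{Kudekar11,Jian17,Kasai26}, and our explicit pattern imitates
their random-window ensembles. Their messages are extrinsic, however. In
(\ref{system}) a row section supplies on average a fraction $1/K$ of the power
of its own elements. Its state feeds back on itself however widely the elements
are spread, and this feedback can stop the decoding wave. Controlling it is the
main issue in this paper.

We borrow the shift and area arguments of~\cite{Yedla14,Kudekar15}, and our
unequal weights are in the spirit of exponential power
allocation~\cite{Joseph14}. The exact criterion uses random sets with
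indistinguishable subsets, which are due to Jakobsen~\cite{Jakobsen15}; see
also~\cite{Gravin22}.

\section{Coupling Patterns and State Evolution}
Fix $K\geq2$ and $\delta=M/N\in(0,1]$. The signal, the matrices, and the noise
vectors are independent.
\begin{assumption} \label{assumption_x}
The signal elements are independent copies of a random variable $x$ with
$\E[x]=0$, $\E[x^{2}]=1$, and a finite moment of some order above two.
\end{assumption}
\begin{assumption} \label{assumption_A}
The matrices $\bs{A}[\ell]$ are independent and right-orthogonally invariant.
As $N\to\infty$, the empirical eigenvalue distribution of each
$\bs{A}[\ell]\bs{A}^{\mathrm{T}}[\ell]$ tends almost surely to the law of a
bounded random variable $\lambda$ with $\E[\lambda]=1/\delta$.
\end{assumption}
Let $\delta_{0}=1/(\delta\E[\lambda^{2}])\leq\delta$. The case
$\lambda=1/\delta$, for which $\delta_{0}=\delta$, is referred to as
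\emph{orthogonal rows}.

A \emph{pattern} divides the signal into finitely many groups $\bs{x}[g]$ of
lengths $\lfloor\alpha_{g}N\rfloor$. Group $g$ is attached to $K$ distinct row
sections, written $\ell\sim g$, with weights $a_{\ell g}>0$ that sum to one.
The vector $\vec{\bs{x}}[\ell]$ stacks $\sqrt{Ka_{\ell g}}\,\bs{x}[g]$ over
$g\sim\ell$ and is padded with zeros. We impose the size and power constraints
\begin{equation} \label{constraints}
\sum_{g\sim\ell}\alpha_{g}\leq K,\qquad
0<P_{\ell}:=\sum_{g\sim\ell}\alpha_{g}a_{\ell g}\leq1.
\end{equation}
The \emph{loss} of the pattern is
$\epsilon=1-R^{-1}\sum_{g}\alpha_{g}=1-R^{-1}\sum_{\ell}P_{\ell}$. The overall
compression rate is $\delta/(1-\epsilon)$.

Let $m(s)$ denote the minimum MSE of $x$ given $\sqrt{s}x+\xi$, with
$\xi\sim\mathcal{N}(0,1)$. Then $J(s)=\int_{0}^{s}m$ equals
$2I(x;\sqrt{s}x+\xi)$~\cite{Guo05}. Define
\begin{equation}
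D(r)=\delta\,\E\left[\frac{\lambda}{\lambda+\sigma^{2}r}\right],\quad
Q(r)=\delta\,\E\left[\frac{\lambda^{2}}{(\lambda+\sigma^{2}r)^{2}}\right],\quad
Z(r)=\frac{rD(r)}{1-D(r)/K}.
\end{equation}
The state of row section $\ell$ is the precision $z_{\ell}$ of its outgoing
message, called its \emph{level}. Put
\begin{equation}
s_{g}(\bs{z})=\sum_{\ell\sim g}a_{\ell g}z_{\ell},\quad
E_{\ell}(\bs{z})=\sum_{g\sim\ell}\alpha_{g}a_{\ell g}m(s_{g}(\bs{z})),\quad
r_{\ell}(\bs{z})=\frac{1}{E_{\ell}(\bs{z})}-\frac{z_{\ell}}{K}.
\end{equation}
Since $sm(s)<1$, (\ref{constraints}) gives $z_{\ell}E_{\ell}<K$, so that
$r_{\ell}>0$. The state evolution recursion is
\begin{equation} \label{SE}
\bs{z}^{0}=\bs{0},\qquad
z_{\ell}^{t+1}=\mathcal{T}_{\ell}(\bs{z}^{t}):=Z(r_{\ell}(\bs{z}^{t})).
\end{equation}

We use \cite[Algorithm~1]{Takeuchi23} without damping and with the variance
parameters taken from (\ref{SE}). It starts from
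$\vec{\bs{x}}_{\B\to\A,0}[\ell]=\bs{0}$. With $r=r_{\ell}(\bs{z}^{t})$ and the
index $\ell$ omitted, module~A computes
\begin{equation}
\vec{\bs{x}}_{\A\to\B,t}=\frac{1}{\sqrt{K}}\left\{\vec{\bs{x}}_{\B\to\A,t}
+\frac{K}{D(r)}\bs{A}^{\mathrm{T}}(\sigma^{2}r\bs{I}
+\bs{A}\bs{A}^{\mathrm{T}})^{-1}(\bs{y}-\bs{A}\vec{\bs{x}}_{\B\to\A,t})\right\}.
\end{equation}
Module~B evaluates $z_{\ell}$, $s_{g}$, and $E_{\ell}$ at $\bs{z}^{t+1}$. It
forms $s_{g}^{-1}\sum_{\ell\sim g}\sqrt{a_{\ell g}}z_{\ell}
\vec{\bs{x}}_{\A\to\B,t}[\ell][g]$ from the blocks that belong to group $g$,
and applies the posterior-mean denoiser $f_{\mathrm{opt}}$ for noise variance
$1/s_{g}$. The resulting estimates are stacked into $\vec{\bs{x}}_{\B}[\ell]$
in the same way as $\vec{\bs{x}}[\ell]$, and
\begin{equation}
\vec{\bs{x}}_{\B\to\A,t+1}=\frac{\vec{\bs{x}}_{\B}
-K^{-1/2}z_{\ell}E_{\ell}\vec{\bs{x}}_{\A\to\B,t}}{1-z_{\ell}E_{\ell}/K}.
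\end{equation}

The first theorem is a routine extension of \cite[Theorem~2]{Takeuchi23} from
chains to patterns.
\begin{theorem} \label{theorem_SE}
Let Assumptions~\ref{assumption_x} and~\ref{assumption_A} hold, and let
$f_{\mathrm{opt}}$ be Lipschitz-continuous. For a fixed pattern and $t\geq1$,
the MSE of group $g$ after $t$ iterations tends to $m(s_{g}(\bs{z}^{t}))$ in
probability as $N\to\infty$.
\end{theorem}
\begin{proof}
Write $\bs{A}=\bs{U}\bs{\Sigma}\bs{V}^{\mathrm{T}}$,
$\bs{q}_{t}=\vec{\bs{x}}_{\B\to\A,t}-\vec{\bs{x}}$, and
$\bs{h}_{t}=\vec{\bs{x}}_{\A\to\B,t}-K^{-1/2}\vec{\bs{x}}$. The Haar matrix
$\bs{V}$ enters only through the products
$\bs{b}_{t}=\bs{V}^{\mathrm{T}}\bs{q}_{t}$ and
$\bs{h}_{t}=\bs{V}\tilde{\bs{h}}_{t}$, where
\[
\tilde{\bs{h}}_{t}=K^{-1/2}\{(\bs{I}-\bs{F}\bs{\Sigma})\bs{b}_{t}
+\bs{F}\bs{U}^{\mathrm{T}}\bs{w}\},\qquad
\bs{F}=\frac{K}{D}\bs{\Sigma}^{\mathrm{T}}
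(\sigma^{2}r\bs{I}+\bs{\Sigma}\bs{\Sigma}^{\mathrm{T}})^{-1}.
\]
Let $\langle\cdot,\cdot\rangle$ be the inner product divided by $KN$. We apply
the conditioning argument of~\cite{Rangan19,Takeuchi20}. Given the signal, the
noise, all $\bs{U}\bs{\Sigma}$, and all earlier products, the matrices
$\bs{V}[\ell]$ are independent, and each is Haar subject to its own linear
constraints. Suppose that
$\langle\bs{b}_{\tau},\tilde{\bs{h}}_{t}\rangle\to0$ for $\tau\leq t$. Then, up
to an error of norm $o(\sqrt{N})$, $\bs{h}_{t}$ is a linear combination of the
earlier $\bs{h}_{\tau}$ plus an independent Gaussian vector, possibly of
variance zero. The same holds for $\bs{b}_{t+1}$ if
$\langle\bs{h}_{\tau},\bs{q}_{t+1}\rangle\to0$ for $\tau\leq t$. By induction,
the vectors $\bs{b}_{\tau}$ and $\bs{h}_{\tau}$ can be replaced in empirical
averages by centered Gaussian vectors that are independent across $\ell$ and
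independent of the signal, the noise, and $\bs{\Sigma}$. The positions of the
groups inside $\vec{\bs{x}}[\ell]$ play no role.

It remains to verify orthogonality and the variances. Assume
$\langle\bs{q}_{t},\bs{q}_{t}\rangle\to1/r$, which holds for $t=0$. The
normalized trace of $\bs{I}-\bs{F}\bs{\Sigma}$ vanishes, so
$\langle\bs{b}_{\tau},\tilde{\bs{h}}_{t}\rangle\to0$. Moreover,
\[
\langle\bs{h}_{t},\bs{h}_{t}\rangle\to\frac{1}{Kr}
\left\{\frac{KQ}{D^{2}}-1+\frac{K(D-Q)}{D^{2}}\right\}=\frac{1}{Z(r)}.
\]
Hence the denoiser of group $g$ sees Gaussian noise of variance $1/s_{g}$, and
$\bs{d}=\vec{\bs{x}}_{\B}-\vec{\bs{x}}$ satisfies
$\langle\bs{d},\bs{d}\rangle\to E_{\ell}$. Stein's lemma and
$\E[f_{\mathrm{opt}}']=s_{g}m(s_{g})$ give
$\langle\bs{d}-K^{-1/2}z_{\ell}E_{\ell}\bs{h}_{t},\bs{h}_{\tau}\rangle\to0$ for
$\tau\leq t$. Since
$\bs{q}_{t+1}=(\bs{d}-K^{-1/2}z_{\ell}E_{\ell}\bs{h}_{t})/
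(1-z_{\ell}E_{\ell}/K)$, this is the second orthogonality. It also yields
$\langle\bs{q}_{t+1},\bs{q}_{t+1}\rangle\to
E_{\ell}/(1-z_{\ell}E_{\ell}/K)=1/r_{\ell}(\bs{z}^{t+1})$.
\end{proof}

The Lipschitz condition holds for bounded and for Bernoulli-Gaussian priors.
The remaining results concern (\ref{SE}) and do not need it. Their central
object is the function
\begin{equation}
\psi(u)=\frac{1}{Z^{-1}(u)+u/K},\qquad 0<u<\sigma^{-2},
\end{equation}
which is the largest interference $E_{\ell}$ that a row section tolerates at
level $u$.

\begin{lemma} \label{lemma_scalar}
(i) For $s>0$ and $\theta\geq0$,
\begin{equation} \label{m_slope}
m^{2}(s)\leq-m'(s)\leq\frac{\theta m(s)}{s}+\frac{5e^{-\theta/4}}{s^{2}}.
\end{equation}
(ii) $Z$ is an increasing bijection from $(0,\infty)$ to $(0,\sigma^{-2})$, and
$\psi$ decreases from $\infty$ to $0$. Furthermore,
\begin{equation} \label{psi_slope}
u\psi(u)=D(Z^{-1}(u))\leq\delta,\quad
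u^{2}|\psi'(u)|\geq\max\{u\psi(u),\delta_{0}\},\quad
\psi(u)\geq\delta_{0}(u^{-1}-\sigma^{2}).
\end{equation}
\end{lemma}
\begin{proof}
(i) Let $y=\sqrt{s}x+\xi$ and
$V=\mathrm{Var}(\xi|y)=s\mathrm{Var}(x|y)$. Then $sm=\E[V]$ and
$-s^{2}m'=\E[V^{2}]$~\cite{Guo11}, which gives the lower bound. We have
$V^{2}\leq\theta V+V(V-\theta)_{+}$ and $V\leq\E[\xi^{2}|y]$. Jensen's
inequality and $v_{+}\leq4e^{v/4-1}$ give
$\E[V(V-\theta)_{+}]\leq\E[\xi^{2}(\xi^{2}-\theta)_{+}]
\leq2^{7/2}e^{-1-\theta/4}\leq5e^{-\theta/4}$.

(ii) From $D+rD'=Q$ we get $Z'=(Q-D^{2}/K)/(1-D/K)^{2}$, which is positive
because $Q\geq D^{2}/\delta$. The limits of $Z$ and the identities
$\psi=(1-D/K)/r$ and $u\psi=D$ at $u=Z(r)$ are immediate. Therefore
\[
u^{2}|\psi'|=D^{2}\left(\frac{1}{Z'}+\frac{1}{K}\right)
=\frac{D^{2}}{Q}\left\{1+\frac{(D-Q)^{2}}{KQ-D^{2}}\right\}\geq\frac{D^{2}}{Q}
\geq D.
\]
Let $\tilde{\lambda}$ be the multiple of $\lambda/(\lambda+\sigma^{2}r)$ with
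mean $\E[\lambda]$. As functions of $\lambda$, the difference
$\tilde{\lambda}-\lambda$ changes sign only from positive to negative, and
$\tilde{\lambda}+\lambda$ increases. Thus
$\E[\tilde{\lambda}^{2}]\leq\E[\lambda^{2}]$, which is
$D^{2}/Q\geq\delta_{0}$. Integrating $|\psi'|\geq\delta_{0}/u^{2}$ up to
$\sigma^{-2}$ proves the last bound.
\end{proof}

\begin{lemma} \label{lemma_monotone}
The map $\mathcal{T}$ is nondecreasing, and $\bs{z}^{t}$ increases to a limit
$\bs{z}^{\infty}$ with $E_{\ell}(\bs{z}^{\infty})=\psi(z_{\ell}^{\infty})$. Let
$\bs{z}(\tau)$, $\tau\in[0,1]$, be the polygonal path through
$\bs{z}^{0},\bs{z}^{1},\ldots$ that ends at $\bs{z}^{\infty}$. With
$\psi(0)=\infty$,
\begin{equation} \label{path}
E_{\ell}(\bs{z}(\tau))\leq\psi(z_{\ell}(\tau))
\quad\text{for all $\ell$ and $\tau$.}
\end{equation}
\end{lemma}
\begin{proof}
Clearly $r_{\ell}$ is nondecreasing in $z_{\ell'}$ for $\ell'\neq\ell$. By
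(\ref{m_slope}), the Cauchy-Schwarz inequality, and (\ref{constraints}),
\[
\frac{\partial}{\partial z_{\ell}}\frac{1}{E_{\ell}}
\geq\frac{\sum_{g\sim\ell}\alpha_{g}a_{\ell g}^{2}m^{2}(s_{g})}{E_{\ell}^{2}}
\geq\frac{1}{K}.
\]
So $\mathcal{T}$ is nondecreasing, and the bounded sequence $\bs{z}^{t}$
increases to a fixed point. By the definition of $\psi$,
$\mathcal{T}_{\ell}(\bs{z})\geq z_{\ell}$ is equivalent to
$E_{\ell}(\bs{z})\leq\psi(z_{\ell})$, and likewise with equalities. Finally,
$\bs{z}^{t}\leq\bs{z}\leq\bs{z}^{t+1}$ implies
$\mathcal{T}(\bs{z})\geq\bs{z}^{t+1}\geq\bs{z}$.
\end{proof}

As in~\cite{Takeuchi23}, performance is measured by the \emph{largest MSE}
$\max_{g}m(s_{g}(\bs{z}^{\infty}))$. Define the potential
\begin{equation}
U(u)=\int_{u}^{\sigma^{-2}}\{\psi(v)-m(v)\}dv,\qquad 0<u\leq\sigma^{-2},
\end{equation}
and let $z_{*}$ be its smallest global minimizer. With $z_{\min}=\psi^{-1}(1)$
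we have $z_{\min}<z_{*}<\sigma^{-2}$ and $m(z_{*})=\psi(z_{*})$. The function
$U$ is the potential of the uncoupled system in which $K$ row sections measure
the same $KN$ elements with equal weights. For that system $m(z_{*})$ is the
replica prediction of the Bayes-optimal MSE (see
\cite[Sec.~II]{Takeuchi24}), whereas OAMP stops at the first stationary point
of $U$. No replica conjecture is used below.

We say that \emph{overlap $K$ saturates} if, for every $\eta>0$, some pattern
with overlap $K$ has loss at most $\eta$ and largest MSE at most
$m(z_{*})+\eta$.

The price of a large overlap can be read off from $\psi$. For a fixed law of
$\lambda$, increasing $K$ lowers $Z$, and hence lowers $\psi$ by
(\ref{psi_slope}). This adds an increasing function to $U$ and changes the
equation $m=\psi$, so $m(z_{*})$ strictly increases with $K$. For orthogonal
rows,
\begin{equation} \label{orthogonal}
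u\psi(u)=\frac{\delta(1-\sigma^{2}u)}{1-\delta\sigma^{2}u/K},
\end{equation}
which tends to the function $\delta(1-\sigma^{2}u)$ of i.i.d.\ Gaussian
matrices as $K\to\infty$.

\section{Window Patterns}
Fix positive weights $a_{1},\ldots,a_{K}$ with sum one, and integers
$W\geq K-1$ and $L\geq1$. The \emph{window pattern} has $R=L+W$ row sections.
For each $l\in\{0,\ldots,L-1\}$ and each subset
$\{w_{1}<\cdots<w_{K}\}$ of $\{0,\ldots,W\}$, it has one group with
$\alpha_{g}=1/\binom{W+1}{K}$, attached to row section $l+w_{k}$ with weight
$a_{k}$. The constraints (\ref{constraints}) hold and the loss is $W/(L+W)$.
For $W=K-1$ this is the chain of~\cite{Takeuchi23} with zero padding at its
ends. Increasing $W$ now leaves the matrices $\bs{A}[\ell]$ unchanged.

\begin{theorem} \label{theorem_window}
Let $\bar{a}_{k}=a_{1}+\cdots+a_{k}$. Suppose that for each
$u\in[z_{\min},z_{*}]$ there is $\kappa\geq0$ such that
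\begin{equation} \label{condition}
\sum_{k=1}^{K}a_{k}\sup_{s\geq\bar{a}_{k}u+(1-\bar{a}_{k})z_{\min}}
\{a_{k}|m'(s)|-\kappa m(s)\}<|\psi'(u)|-\kappa\psi(u).
\end{equation}
Then, for every $W$, there is $\zeta\in[z_{\min},z_{*}]$ such that
$z_{\ell}^{\infty}\geq\zeta$ for all $L$ and $\ell$, and
\begin{equation} \label{gap}
U(\zeta)-U(z_{*})\leq\frac{5K^{2}z_{*}^{2}}{z_{\min}^{2}W}.
\end{equation}
In particular, overlap $K$ saturates.
\end{theorem}
\begin{proof}
Let $\bar{E}_{\ell}$ and $\bar{\mathcal{T}}_{\ell}$, $\ell\in\mathbb{Z}$, refer
to the pattern in which $l$ runs over all integers. Put
$\zeta_{\ell}^{t}=z_{*}$ for $\ell<0$. For $\ell\geq0$ put $\zeta_{\ell}^{0}=0$
and $\zeta_{\ell}^{t+1}=\min\{z_{*},\bar{\mathcal{T}}_{\ell}(\bs{\zeta}^{t})\}$.
The map $\bar{\mathcal{T}}$ is nondecreasing and commutes with shifts. Hence
$\zeta_{\ell}^{t}$ is nondecreasing in $t$ and nonincreasing in $\ell$. The
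finite pattern omits some groups, so $E_{\ell}\leq\bar{E}_{\ell}$, and
induction gives $z_{\ell}^{t}\geq\zeta_{\ell}^{t}$.

Let $\bs{\zeta}$ be the limit profile and
$\zeta=\lim_{\ell\to\infty}\zeta_{\ell}$. Whenever $\zeta_{\ell}<z_{*}$ we have
$\psi(\zeta_{\ell})=\bar{E}_{\ell}(\bs{\zeta})\leq1$. Thus
$\zeta\geq z_{\min}$. Put $\Delta_{\ell}=\zeta_{\ell-1}-\zeta_{\ell}\geq0$. The
profile $\bs{\zeta}+\bs{\Delta}$ is a shift of $\bs{\zeta}$, so the sum
$\sum_{g}\alpha_{g}\{J(s_{g}(\bs{\zeta}+\bs{\Delta}))-J(s_{g}(\bs{\zeta}))\}$
telescopes to $J(z_{*})-J(\zeta)$. Differentiating along the segment between
the two profiles gives
\begin{equation} \label{shift}
U(\zeta)-U(z_{*})=\sum_{\ell}\Delta_{\ell}\int_{0}^{1}
\{\psi(\zeta_{\ell}+\tau\Delta_{\ell})
-\bar{E}_{\ell}(\bs{\zeta}+\tau\bs{\Delta})\}d\tau.
\end{equation}

Fix $\ell$ with $\Delta_{\ell}>0$. We do not know that $\Delta_{\ell}$ is
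small, so we treat the dependence of $\bar{E}_{\ell}$ on its own level exactly.
Let $F(u)$ be $\bar{E}_{\ell}(\bs{\zeta})$ with $\zeta_{\ell}$ replaced by
$u\in[\zeta_{\ell},\zeta_{\ell-1}]$. For a uniformly random subset
$\{w_{k}\}$,
\[
F(u)=\sum_{k}a_{k}\E[m(s_{k})],\qquad
s_{k}=a_{k}u+\sum_{j\neq k}a_{j}\zeta_{\ell+w_{j}-w_{k}}.
\]
The levels with $j<k$ are at least $\zeta_{\ell-1}\geq u$, and the others are
at least $z_{\min}$. So $s_{k}$ lies in the range of the $k$th supremum in
(\ref{condition}), and $|F'|-\kappa F<|\psi'|-\kappa\psi$ at $u$. It follows
that $F-\psi$ has a positive derivative at each of its zeros. Since it vanishes
at $\zeta_{\ell}$, we have $F\geq\psi$ on $[\zeta_{\ell},\zeta_{\ell-1}]$.

The other levels contribute little. For $j\neq k$ and any $i$, the event
$w_{j}-w_{k}=i$ requires the subset to contain one of at most $W$ pairs. Its
probability is at most $K^{2}/W$, and thus
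$\E[\Delta_{\ell+w_{j}-w_{k}}]\leq K^{2}z_{*}/W$. By (\ref{m_slope}) with
$\theta=0$, $|m'|\leq5/z_{\min}^{2}$ on $[z_{\min},\infty)$. Therefore
\[
\bar{E}_{\ell}(\bs{\zeta}+\tau\bs{\Delta})\geq
F(\zeta_{\ell}+\tau\Delta_{\ell})-\frac{5K^{2}z_{*}}{z_{\min}^{2}W}.
\]
Substituting this and $F\geq\psi$ into (\ref{shift}) proves (\ref{gap}). As
$z_{*}$ is the only minimizer of $U$ in $[z_{\min},z_{*}]$, we get
$\zeta\to z_{*}$ as $W\to\infty$. The choice $L=W^{2}$ makes the loss vanish.
\end{proof}

Condition (\ref{condition}) limits the feedback of a row section on itself. It
can be met for all priors at once, by giving the small weights to the row
sections that are decoded first.

\begin{corollary} \label{cor_universal}
Let $\beta^{-1}=1+1/(\delta_{0}\sigma^{2})$ and $h=1+\ln\beta^{-1}$. If
\begin{equation}
K\geq10h\{1+\ln(h/\delta_{0})\},
\end{equation}
then the window patterns with $a_{k}\propto\beta^{-k/K}$ saturate for every
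prior.
\end{corollary}
\begin{proof}
The last bound in (\ref{psi_slope}) gives
$z_{\min}\geq\beta\sigma^{-2}\geq\beta u$. With $B_{k}=\beta^{1-k/K}$ we have
$a_{k}=(B_{k}-B_{k-1})/(1-\beta)$ and
$\bar{a}_{k}+(1-\bar{a}_{k})\beta=B_{k}$. Every $s$ in the $k$th supremum of
(\ref{condition}) therefore satisfies
\[
\frac{a_{k}u}{s}\leq\frac{a_{k}}{B_{k}}=\frac{1-\beta^{1/K}}{1-\beta}
\leq\frac{\ln\beta^{-1}}{K(1-\beta)}\leq\frac{h}{K}.
\]
Take $\kappa=1/(2u)$ and use (\ref{m_slope}) with $\theta=K/(2h)$. The
left-hand side of (\ref{condition}) is at most
$5h^{2}e^{-K/(8h)}/(Ku^{2})<\delta_{0}/(2u^{2})$. By (\ref{psi_slope}), the
right-hand side is at least $\delta_{0}/(2u^{2})$.
\end{proof}

\section{Exact Criterion for Saturation}
We now optimize over all patterns. A \emph{route to $z$} consists of positive
weights $\bs{a}=(a_{1},\ldots,a_{K})^{\mathrm{T}}$ with sum one and a
continuous, componentwise nondecreasing path $\bs{p}:[0,1]\to[0,z]^{K}$ from
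$\bs{0}$ to $(z,\ldots,z)^{\mathrm{T}}$. It describes how the $K$ levels seen
by one element rise. Let $\tau_{k}(u)$ be the first time at which $p_{k}=u$.
The \emph{cost} of the route is
\begin{equation}
c(u)=\sum_{k=1}^{K}a_{k}\,m\bigl(\bs{a}^{\mathrm{T}}\bs{p}(\tau_{k}(u))\bigr),
\qquad 0<u\leq z.
\end{equation}
A \emph{mixture} is a probability distribution on finitely many routes, and its
cost is the average cost.

\begin{theorem} \label{theorem_criterion}
(i) Let $z<\sigma^{-2}$ and $\eta'>\eta\geq0$. If a mixture of routes to $z$
has cost $c\leq(1+\eta)\psi$ on $(0,z]$, then some pattern with the same weight
vectors has loss at most $\eta'$ and satisfies $z_{\ell}^{\infty}\geq z$ for
all $\ell$.

(ii) Suppose that $z_{*}$ is the unique global minimizer of $U$. Then no
sequence of patterns with vanishing loss has a limiting largest MSE below
$m(z_{*})$. Overlap $K$ saturates if and only if
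\begin{equation} \label{criterion}
\inf_{\text{mixtures of routes to $z_{*}$}}\ \sup_{0<u\leq z_{*}}
\frac{c(u)}{\psi(u)}\leq1.
\end{equation}
The equivalence still holds if patterns and routes are restricted to a given
set of weight vectors.
\end{theorem}

The diagonal route has cost $m$, and so reproduces the condition $m\leq\psi$ of
the uncoupled system. The difficulty in part~(i) is that a row section takes
part in many routes, and each prescribes its timing relative to other row
sections. The next lemma reconciles these prescriptions. Constructions are
given in~\cite{Jakobsen15,Gravin22}; we include a short existence proof. For
$T=\{T_{1}<T_{2}<\cdots\}$, write $T_{I}=\{T_{i}:i\in I\}$.

\begin{lemma} \label{lemma_Ramsey}
Let $\mathcal{I}$ be the family of $n$-element subsets of $\{1,\ldots,Kn\}$.
For every $\gamma>0$ there is a random set $T$ of $Kn$ integers, taking
finitely many values, such that
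$\sum_{S}\max_{I\in\mathcal{I}}\Pr(T_{I}=S)\leq1+\gamma$.
\end{lemma}
\begin{proof}
Fix $I_{0}\in\mathcal{I}$. Let $f_{I}$, $I\in\mathcal{I}$, be functions from
the $n$-element subsets of $\{1,\ldots,H\}$ to $[-1,1]$. Color each subset $S$
by the cell of side $\gamma/|\mathcal{I}|$ that contains $(f_{I}(S))_{I}$. The
number of colors does not depend on $H$ or on the functions. By Ramsey's
theorem, for a large $H$ independent of the functions, some $Kn$-element set
$T$ has all its $n$-element subsets of one color. This set satisfies
$\sum_{I}\{f_{I}(T_{I})-f_{I}(T_{I_{0}})\}\leq\gamma$. By the minimax theorem,
one law of $T$ satisfies this inequality in expectation for all $(f_{I})$.
Hence $\sum_{I}\sum_{S}|\Pr(T_{I}=S)-\Pr(T_{I_{0}}=S)|\leq\gamma$, which
implies the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem_criterion}]
Let $\omega$ be the modulus of continuity of $m$, which is uniformly continuous
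on $[0,\infty)$.

(i) Let route $i$ have probability $\pi_{i}>0$. Fix
$\eta_{1}\in(\eta,\eta')$, choose $n$ with
$\omega(z/n)\leq(\eta_{1}-\eta)\psi(z)$, and put $u_{j}=jz/n$. For each route,
list the $Kn$ \emph{moves} $(k,j)$ in increasing order of $\tau_{k}(u_{j})$,
breaking ties arbitrarily. Let $I(i,k)\in\mathcal{I}$ be the set of positions
of $(k,1),\ldots,(k,n)$ in the list of route $i$. Take $T$ from
Lemma~\ref{lemma_Ramsey} and put $\nu(S)=\max_{i,k}\Pr(T_{I(i,k)}=S)$.

We construct the pattern. For a large number $\Gamma$ and each set
$S=\{S_{1}<\cdots<S_{n}\}$, create $\lceil\Gamma(1+\eta_{1})\nu(S)\rceil$ row
sections with \emph{timetable} $S$. For each route $i$ and each value $T'$ of
$T$, consider all $K$-tuples of row sections whose $k$th member has timetable
$T'_{I(i,k)}$. The members are distinct because these timetables are disjoint.
Attach one group to each tuple, with the weights of route $i$. Give these
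groups equal sizes $\alpha_{g}$ with sum $\Gamma\pi_{i}\Pr(T=T')$.

In any row section, the groups of route $i$ that use it as their $k$th member
then have total size at most $\pi_{i}/(1+\eta_{1})$. This implies
(\ref{constraints}). Also $\sum_{g}\alpha_{g}=\Gamma$ and
$R\leq\Gamma(1+\eta_{1})(1+\gamma)+O(1)$ as $\Gamma\to\infty$. The loss is
thus at most $\eta'$ for small $\gamma$ and large $\Gamma$.

We show by induction on the integer $b$ that $z_{\ell}^{\infty}\geq u_{j}$
whenever the timetable of $\ell$ has $S_{j}=b$. Let $g$ be a group of route $i$
whose $k$th member is $\ell$. If $(k',j')$ precedes $(k,j)$ in the list of this
route, then the $j'$th entry in the timetable of the $k'$th member is smaller
than $b$. By the induction hypothesis, that member has limit level at least
$u_{j'}$. This applies to every $u_{j'}<p_{k'}(\tau_{k}(u_{j}))$. Hence
$s_{g}(\bs{z}^{\infty})\geq\bs{a}^{\mathrm{T}}\bs{p}(\tau_{k}(u_{j}))-z/n$.
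Summing over $i$ and $k$ gives
\[
\psi(z_{\ell}^{\infty})=E_{\ell}(\bs{z}^{\infty})
\leq\frac{c(u_{j})+\omega(z/n)}{1+\eta_{1}}\leq\psi(u_{j}).
\]
So $z_{\ell}^{\infty}\geq u_{j}$, and the case $j=n$ proves (i).

(ii) Sufficiency of (\ref{criterion}) follows from (i). Conversely, take a
sequence of patterns with loss $\epsilon\to0$ whose largest MSE has upper limit
at most $m(z_{*})=\psi(z_{*})$. By (\ref{constraints}),
$\psi(z_{\ell}^{\infty})$ does not exceed the largest MSE. Thus
$z'=\min\{z_{*},\min_{\ell}z_{\ell}^{\infty}\}$ tends to $z_{*}$.

We first show that the levels hardly exceed $z'$ on average. Put
$\Phi_{g}(\tau)=\sum_{\ell\sim g}a_{\ell g}(z_{\ell}(\tau)-z')_{+}$, so that
$s_{g}\leq z'+\Phi_{g}$ with equality at $\tau=1$. By (\ref{path}) and the
concavity of $J$,
\begin{align*}
\sum_{\ell}\int_{z'}^{z_{\ell}^{\infty}}\psi
&\geq\sum_{g}\alpha_{g}\int m(s_{g})\,d\Phi_{g}
\geq\sum_{g}\alpha_{g}\{J(s_{g}(\bs{z}^{\infty}))-J(z')\}\\
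&\geq\sum_{\ell}P_{\ell}\{J(z_{\ell}^{\infty})-J(z')\}.
\end{align*}
Since $J(z_{\ell}^{\infty})\leq\sigma^{-2}$, this gives
$R^{-1}\sum_{\ell}U(z_{\ell}^{\infty})\leq U(z')+\epsilon\sigma^{-2}$.
Uniqueness of the minimizer yields
$R^{-1}\sum_{\ell}(z_{\ell}^{\infty}-z')\to0$. Now draw a group $g$ with
probability proportional to $\alpha_{g}$. The excess
$s_{g}(\bs{z}^{\infty})-z'\geq0$ has vanishing mean. In particular, the largest
MSE tends to $m(z_{*})$, which proves the first claim.

Assign to $g$ the route that has its weights, follows
$(\min\{z_{\ell}(\tau),z'\})_{\ell\sim g}$, and then runs along the diagonal to
$z_{*}$. For $u\leq z'$, sum (\ref{path}) over $\ell$, each at the first time
when $z_{\ell}=u$. The truncation at $z'$ lowers $s_{g}$ by at most its excess.
Hence the cost of this mixture satisfies
\[
c(u)\leq\frac{\psi(u)}{1-\epsilon}
+\E[\omega(s_{g}(\bs{z}^{\infty})-z')],
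\]
and the last term vanishes. For $z'<u\leq z_{*}$ we have
$c(u)\leq m(z')\to\psi(z_{*})$. Since $\psi\geq\psi(z_{*})>0$ on $(0,z_{*}]$,
(\ref{criterion}) follows. Neither direction changes the weight vectors.
\end{proof}

\section{Minimum Overlap}
We first consider the smallest overlaps. Part~(i) of the next theorem covers
Bernoulli-Gaussian signals, for which $d$ is the probability of a non-zero
element~\cite{Wu11} and equals the information-theoretic compression limit.

\begin{theorem} \label{theorem_two}
(i) Let $K=2$ and $\Pr(\lambda=0)=0$, and suppose that
$sm(s)\to d\in(0,\delta)$ as $s\to\infty$. For every $\eta>0$ and all small
$\sigma$, there are patterns with arbitrarily small loss and largest MSE at
most $(1+\eta)m(z_{*})=O(\sigma^{2})$. For orthogonal rows,
\begin{equation} \label{sensitivity}
\lim_{\sigma\to0}\frac{m(z_{*})}{\sigma^{2}}
=\left(1-\frac{d}{2}\right)\frac{d\delta}{\delta-d}.
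\end{equation}

(ii) For $x=\pm1$ and orthogonal rows, the window patterns with equal weights
saturate for every $\delta$ if $\sigma^{-2}\leq(\sqrt{K}+\sqrt{2K-2})^{2}$.
\end{theorem}
\begin{proof}
(i) Both $D$ and $\sigma^{2}Z$ depend only on $\sigma^{2}r$. So
$u\psi(u)=\Psi(\sigma^{2}u)$ for a fixed continuous function $\Psi$ that
decreases strictly from $\delta$ to $0$ on $(0,1)$. Fix $v<\Psi^{-1}(d)$ and
write $\Psi(v)=d+2\gamma$. Choose $S$ such that $sm(s)\leq d+\gamma$ for
$s\geq S$, and an integer $n\geq2S/\gamma$. Let $\sigma$ be so small that
$z=v\sigma^{-2}\geq2^{n}S$.

Draw $a$ uniformly from $\{2^{-1},\ldots,2^{-n}\}$ and use the weights
$(a,1-a)$. Raise $p_{1}$ to $S/a$, then $p_{2}$ to $S/a$, and then both
together to $z$. For $u>S/a$ this route has $uc(u)=um(u)\leq d+\gamma$. For
$u\leq S/a$ it has
\[
uc(u)=au\,m(au)+(1-a)u\,m(S+(1-a)u)\leq au+d+\gamma.
\]
The numbers $2^{-j}u$ that do not exceed $S$ sum to at most $2S$. The mixture
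therefore satisfies $uc(u)\leq d+2\gamma\leq u\psi(u)$ on $(0,z]$. By
Theorem~\ref{theorem_criterion}(i), a largest MSE of at most
$m(z)\sim\sigma^{2}d/v$ is attained with arbitrarily small loss.

On $[S,z]$ we have $U'(u)\leq-\gamma/u$, and below $S$ we have $U'\leq1$. Thus
$z_{*}\geq z$ for small $\sigma$. The equation
$z_{*}m(z_{*})=\Psi(\sigma^{2}z_{*})$ now gives
$m(z_{*})\sim\sigma^{2}d/\Psi^{-1}(d)$. Take $v$ close to $\Psi^{-1}(d)$ to
obtain the claim, and use (\ref{orthogonal}) to obtain (\ref{sensitivity}).

(ii) Here $m(s)=e^{-s/2}\E[\mathrm{sech}(\sqrt{s}\xi)]$. The product
$\sqrt{2\pi s}\,\E[\mathrm{sech}(\sqrt{s}\xi)]
=\int\mathrm{sech}(y)e^{-y^{2}/(2s)}dy$ increases with $s$, so
$|m'|/m\leq1/2+1/(2s)$. Since $s\geq u/K$ in (\ref{condition}), its left-hand
side is nonpositive for $\kappa=1/(2K)+1/(2u)$. With $v=\sigma^{2}u$,
(\ref{orthogonal}) gives
\[
\frac{|\psi'|}{\psi}-\frac{1}{2u}
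=\sigma^{2}\left(\frac{1}{2v}+\frac{1}{1-v}-\frac{\delta}{K-\delta v}\right)
>\sigma^{2}\left(\frac{1}{2v}+\frac{1-1/K}{1-v}\right).
\]
The minimum of the last expression over $v\in(0,1)$ is
$\sigma^{2}(\sqrt{K}+\sqrt{2K-2})^{2}/(2K)\geq1/(2K)$. So the right-hand side
of (\ref{condition}) is positive.
\end{proof}

Wide coupling replaces the factor $1-d/2$ in (\ref{sensitivity}) by one, as
(\ref{orthogonal}) shows. Interleaving is essential in part~(i). In a chain
with $K=2$ all groups have $\alpha_{g}=1$, so (\ref{psi_slope}) and
(\ref{path}) give $s_{g}m(s_{g})\leq\sum_{\ell\sim g}z_{\ell}E_{\ell}\leq
2\delta$ along the whole path. Whatever its weights, the chain thus needs
$\delta\geq\frac{1}{2}\sup_{s}sm(s)$ for the MSE to vanish with $\sigma$.
Part~(ii) gives exact saturation up to an SNR of $9.0$~dB for $K=2$ and
$11.4$~dB for $K=3$.

The last theorem shows that the overlap must grow with the SNR for some priors.
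It also shows that the unequal weights in Corollary~\ref{cor_universal} are
necessary.

\begin{theorem} \label{theorem_lower}
Consider orthogonal rows with $\delta=1/2$. There is a sequence of finitely
supported priors and noise levels $\sigma\to0$ for which saturation requires
$K\geq\frac{1}{20}\ln\ln\sigma^{-2}$. With equal weights it requires
$K\geq\sigma^{-2/5}$.
\end{theorem}
\begin{proof}
Every $O(1)$ below is bounded by an absolute constant. Let $b_{j}=7^{j}\ln4$,
$t_{0}=0$, $t_{j}=t_{j-1}+2b_{j}$, and
$\mathcal{S}_{j}=[t_{j-1},t_{j-1}+b_{j})$. For a large $n$, put
$\mathcal{S}=\bigcup_{j=1}^{n}\mathcal{S}_{j}$. Let $x$ be the sum of $\pm2^{-i}$
over the integers $i$ with $i\ln4\in\mathcal{S}$, with independent uniform
signs, normalized to unit variance. Then
\begin{equation} \label{staircase}
J(e^{t})=|\mathcal{S}\cap[0,t]|+O(1),\qquad t\geq0.
\end{equation}
Indeed, the terms of $e^{t/2}x$ with $i\ln4\leq t$ sum to a point of a lattice
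whose spacing is bounded below, and the remaining terms have a bounded sum. The
former part has entropy $\ln2$ per term and conditional entropy $O(1)$ given
the observation. The latter part carries information $O(1)$.

Put $\ln\sigma^{-2}=t_{n}+C$. By (\ref{psi_slope}) and (\ref{staircase}),
$U(e^{t})-U(1)=|\mathcal{S}\cap[0,t]|-t/2+O(1)$ on $[0,t_{n}+C]$, uniformly in
$C$ and $K$. The main term is nonnegative on $[0,t_{n}]$ and equals $-C/2$ at
$t_{n}+C$. Also $U\geq U(1)-1$ on $(0,1]$. So a large absolute constant $C$
ensures $z_{*}>e^{t_{n}}$. If overlap $K$ saturates, some pattern has loss
$\epsilon\leq1/t_{n}$ and $s_{g}(\bs{z}^{\infty})>e^{t_{n}}$ for all $g$.

Draw $g$ with probability proportional to $\alpha_{g}$. For each $\ell\sim g$,
move along $\bs{z}(\tau)$ and place the mass $a_{\ell g}m(s_{g})dz_{\ell}$ at
the point $(t,v)=(\ln s_{g},\ln z_{\ell})$. The average $\mu$ of these measures
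has three properties.
\begin{itemize}
\item[(a)] For each group, the $t$-marginal is $dJ(e^{t})$ on $t\leq t_{n}$.
\item[(b)] By (\ref{psi_slope}) and (\ref{path}), the $v$-marginal has density
at most $1/\{2(1-\epsilon)\}$ and vanishes above $t_{n}+C$. An interval in
$[0,t_{n}+C]$ thus has mass at most half its length plus $O(1)$.
\item[(c)] For every $y$, $\mu(t\geq y,\,v\leq y)\leq e^{y}m(e^{y})\leq1$.
\end{itemize}

Fix $j\leq n$. By (a), the mass with $t\in[t_{j},t_{n}]$ is
$(t_{n}-t_{j})/2+O(1)$. By (c), all but $O(1)$ of it has $v>t_{j}$. This
exhausts the bound (b), so $\mu(t<t_{j},\,v>t_{j})=O(1)$. The mass with
$t\in\mathcal{S}_{j}$ is $b_{j}+O(1)$. By (b) and (c), at most
$3b_{j}/4+O(1)$ of it has $v<t_{j-1}+3b_{j}/2$. Therefore
\begin{equation} \label{far}
\mu\bigl(t\in\mathcal{S}_{j},\ t_{j-1}+3b_{j}/2\leq v\leq t_{j}\bigr)
\geq b_{j}/4-O(1).
\end{equation}
Since $a_{\ell g}z_{\ell}\leq s_{g}$, only weights
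$a_{\ell g}\leq e^{-b_{j}/2}$ contribute to (\ref{far}). For equal weights,
$j=n$ and $b_{n}\geq3t_{n}/7$ give $K\geq e^{3t_{n}/14}\geq\sigma^{-2/5}$.

For general weights we may assume $K\leq n$. Let $j\geq n/2$. The weights below
$e^{-3b_{j}}$ contribute at most
$Ke^{-3b_{j}}e^{t_{j}}m(e^{t_{j-1}})\leq ne^{-b_{j}}\leq1$ to (\ref{far}). By
(a), a single group contributes at most $b_{j}+O(1)$. Hence, with probability
at least $1/5$, the group has a weight in $[e^{-3b_{j}},e^{-b_{j}/2}]$. These
intervals are disjoint for different $j$, so $K\geq n/10$. Finally,
$\ln\ln\sigma^{-2}=n\ln7+O(1)\leq2n$.
\end{proof}

All results take $N\to\infty$ first, then the number of iterations, and then
the size of the pattern. The window patterns are explicit. The patterns of
Theorem~\ref{theorem_criterion}(i), and hence those of
Theorem~\ref{theorem_two}(i), come from Ramsey's theorem and are too large for
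practical use. The exact order of the overlap needed for all priors, between
the bounds of Theorem~\ref{theorem_lower} and Corollary~\ref{cor_universal},
remains open.

\end{document}
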